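\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ve}{\varepsilon}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\prooftheo}[1]{\noindent\textsc{Proof of Theorem} \ref{#1}. }

\begin{document}

\begin{center}
{\bf SPITZER'S IDENTITY FOR SUPERMODULAR FUNCTIONALS\\[2pt]
AND RUIN WITH RANDOMLY WEIGHTED LARGE CLAIMS}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent\textbf{Abstract.}
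Spitzer's combinatorial lemma is extended from sums to all supermodular set functions: the maximum along a random ordering has the same law as the maximum over unions of cycles of a random permutation. If this is required after every additive perturbation, it characterises supermodularity. We deduce an exact representation of the maximal loss, over finite and infinite horizons, when the $k$ largest of a sequence of iid claims carry random weights $0\le C_1\le\cdots\le C_k\le1$. This covers trimmed random walks and largest claims reinsurance. Two theorems on the probability of surviving $n$ claims follow. For a centred walk whose claims and premiums have finite variance, and weights that are not all equal to one, the classical order $n^{-1/2}$ is preserved if and only if the square root of the claim tail is integrable. For constant such weights and a walk attracted to an oscillating stable process whose positive jumps come from the claims, a universal survival exponent exists and is strictly smaller than the classical one.

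\smallskip
\noindent\textit{Keywords and phrases}: Largest claims reinsurance; Persistence exponent; Ruin probability; Spitzer's identity; Supermodularity; Trimmed random walk.
\end{quote}

\section{Introduction}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$, where $X\ge0$ is a claim and $Y\in\R$ is the premium earned since the previous claim. The two coordinates may be dependent. Write $X_{1,n}\ge\cdots\ge X_{n,n}$ for the first $n$ claims in decreasing order. Let $\bC=(C_1,\ldots,C_k)$ be non-negative random weights, independent of the pairs, and put $C_j=1$ for $j>k$. We study
\begin{equation}\label{model}
Z_n=\sum_{j=1}^nC_jX_{j,n}-\sum_{i=1}^nY_i,\qquad M_n=\max_{0\le m\le n}Z_m,\qquad M_\infty=\sup_{m\ge0}Z_m .
\end{equation}
An insurer with capital $u$ survives the first $n$ claims when $M_n\le u$. Our main assumption is
\begin{equation}\label{mono}
0\le C_1\le C_2\le\cdots\le C_k\le1\quad\text{almost surely}.
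\end{equation}
With all weights equal to one, $Z_n$ is the random walk $S_n=\sum_{i\le n}(X_i-Y_i)$. With $\bC=\mathbf 0$ it is a trimmed walk, namely the net loss under \textit{Largest Claims Reinsurance} (LCR).

Tails of weighted order statistics at a fixed time have received much attention; see Ladoucette and Teugels (2006) and Hashorva and Li (2014). Our starting point is Asimit, Hashorva and Kortschak (2014). They make the weights random, interpret them as the fractions left unpaid by a defaulting reinsurer, and prove one big jump approximations for fixed $n$. Solvency, however, depends on the whole path. In that direction, Buchmann \textit{et al.} (2017) prove functional limit theorems for trimmed L\'evy processes and apply them to ruin times. For regularly varying claims, Albrecher \textit{et al.} (2020) approximate finite-time ruin probabilities under LCR, and Dombry \textit{et al.} (2022) study the same treaty through hidden regular variation. These are all limit theorems.

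For $S_n$ there is an exact theory. Spitzer (1956) showed that $\max_{m\le n}S_m$ has the law of the sum of the positive parts of the cycle sums of a random permutation. This expresses the maximum through distributions at fixed times. It also contains the formula of Sparre Andersen (1954), from which the classical survival asymptotics follow. Extensions are found in Baxter (1961), Brunk (1964), Steele (2002) and Abramson and Pitman (2011). In these results each cycle makes its own separate contribution. For $Z_n$ the cycles must interact, since the weight of a claim depends on all the other claims.

We show that the lemma remains true if the sum of positive parts is read as a maximum over unions of cycles, and that supermodularity is precisely the property needed. This gives the law of $M_n$ and $M_\infty$ under \eqref{mono}, with no assumption on $(X,Y)$. It then yields the decay of $\Pr(M_n\le u)$ for centred walks with finite variances, and its exponent for a class of walks attracted to stable processes. To our knowledge, the identity and both survival theorems are new.

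The results are stated in Section~\ref{sec2} and applied to reinsurance in Section~\ref{sec3}. Section~\ref{sec4} contains the proofs.

\section{Main Results}\label{sec2}

Let $V$ be a finite set. A real function $f$ on its subsets is \textit{supermodular} if
\[f(A\cup A')+f(A\cap A')\ge f(A)+f(A')\quad\text{for all }A,A'\subset V,\]
and \textit{additive} if $f(A)=\sum_{v\in A}f(\{v\})$. We compare two random families of subsets of $V$:
\begin{enumerate}
\item[a)] $\cK$ consists of the initial segments of a uniformly random ordering of $V$;
\item[b)] $\cU$ consists of all unions of cycles of a uniformly random permutation of $V$.
\end{enumerate}
Both contain $\emptyset$ and $V$. Both are \textit{lattices}, i.e., they are closed under unions and intersections. On a lattice $\cL$, a supermodular $f$ has a maximiser that contains all other maximisers (Lemma~\ref{L1}). We denote it by $A(f,\cL)$.

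\begin{theorem}\label{T1}
i) Let $f_1,\ldots,f_d$, $d\ge1$, be supermodular, and let each $f_{j+1}-f_j$ be non-decreasing under inclusion. Then
\[\big(A(f_1,\cK),\ldots,A(f_d,\cK)\big)\eqd\big(A(f_1,\cU),\ldots,A(f_d,\cU)\big).\]
In particular, every supermodular $f$ satisfies
\begin{equation}\label{comb}
\max_{A\in\cK}f(A)\eqd\max_{A\in\cU}f(A).
\end{equation}
ii) Conversely, if $f+g$ satisfies \eqref{comb} for every additive $g$, then $f$ is supermodular.
\end{theorem}

\noindent\textbf{Remark 1:} For additive $f$, the right-hand side of \eqref{comb} is the sum of the positive cycle sums, so \eqref{comb} is Spitzer's lemma. The joint statement applies to $f_j(A)=f(A)+\lambda_j|A|$ with $\lambda_1\le\cdots\le\lambda_d$, and so treats several premium rates at once.

\medskip
We return to \eqref{model}. A \textit{block} $B$ is a finite sequence of claim and premium pairs. Let $|B|$ be its length and $S(B)$ its total claims minus its total premiums. Let $X_j(B)$ be its $j$th largest claim, taken to be zero if $j>|B|$. Put
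\[Z(B)=S(B)-\sum_{j=1}^k(1-C_j)X_j(B).\]
For a finite collection $I$ of blocks, $Z(I)$ is the value of $Z$ on their concatenation, and $Z(\emptyset)=0$. For any collection $\cA$, counted with multiplicities, define
\[M(\cA)=\sup\{Z(I):\ I\subset\cA\text{ finite}\}.\]
For $0<s\le1$, let $\Pi_s$ be a Poisson process of blocks, independent of $\bC$, with intensity
\[\mu_s=\sum_{m\ge1}\frac{s^m}{m}\,\Pr\big((X_i,Y_i)_{i\le m}\in\cdot\big).\]
For $s<1$, let $N_s$ be independent of everything else, with $\Pr(N_s=n)=(1-s)s^n$ for $n\ge0$.

\begin{theorem}\label{T2}
i) If \eqref{mono} holds, then for every law of $(X,Y)$ and every $s\in(0,1)$
\begin{equation}\label{spitzer}
(N_s,M_{N_s})\eqd\Big(\sum_{B\in\Pi_s}|B|,\ M(\Pi_s)\Big).
\end{equation}
Moreover, $M_\infty\eqd M(\Pi_1)$ as random variables in $[0,\infty]$.

ii) If $\bC$ is constant and \eqref{spitzer} holds for all $s\in(0,1)$ and all laws of $(X,Y)$, then \eqref{mono} holds.
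\end{theorem}

\noindent\textbf{Remark 2:} a) Conditioning on the first coordinate in \eqref{spitzer} gives the law of $M_n$. A block enters only through its length and its \textit{summary} $(S(B),X_1(B),\ldots,X_k(B))$. So the maximum is expressed through the laws of $(S_m,X_{1,m},\ldots,X_{k,m})$ at fixed times $m$.

b) The proof of i) uses only that $Z$ is measurable, symmetric and supermodular. It applies equally to $S_n+\sum_{i<j\le n}h(X_i,X_j)$ with a symmetric kernel $h\ge0$, or to $S_n$ minus the number of distinct values among $X_1,\ldots,X_n$.

\medskip
We turn to survival over a long horizon. For a centred walk with finite variance, the probability of staying below a fixed level up to time $n$ has order $n^{-1/2}$. If the claims have finite variance, the weights change the walk by only $o(\sqrt n)$. Nevertheless, they can change this order.

\begin{theorem}\label{T3}
Assume \eqref{mono}, $\E X^2+\E Y^2<\infty$, $\E X=\E Y$ and $\Pr(X\ne Y)>0$. Fix $u\ge0$.

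i) If $\bC$ is constant, then there is a constant $\kappa\in(0,\infty)$ such that
\begin{equation}\label{SA}
\Pr(M_n\le u)\sim\kappa\exp\Big(-\sum_{m=1}^n\frac{\Pr(Z_m>u)}{m}\Big),\quad n\to\infty .
\end{equation}
This sequence is regularly varying with index $-1/2$.

ii) Let $\bC$ be random or constant, with $\Pr(C_1<1)>0$. Then $\sqrt n\,\Pr(M_n\le u)$ converges to a limit in $(0,\infty]$. The limit is finite if and only if
\begin{equation}\label{L21}
\int_0^\infty\sqrt{\Pr(X>x)}\,dx<\infty .
\end{equation}
\end{theorem}

\noindent\textbf{Remark 3:} Slowly varying corrections are known for walks kept below a deterministic moving boundary; see Denisov \textit{et al.} (2018). Here the boundary $S_n-Z_n$ is made from the steps of the walk itself.

\medskip
For claims with infinite variance we use the following setting.

\smallskip
\noindent\textbf{Assumption S.} There are constants $b_n>0$ such that $S_n/b_n$ converges in distribution to $\zeta_1$. Here $\zeta$ is a strictly $\alpha$-stable L\'evy process with $0<\alpha<2$, which has positive jumps and satisfies $\rho=\Pr(\zeta_1>0)\in(0,1)$. Further,
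\begin{equation}\label{link}
\Pr\big(|X-(X-Y)^+|>x\big)=o\big(\Pr(X-Y>x)\big),\quad x\to\infty .
\end{equation}
Condition \eqref{link} says that the large claims are the large upward steps. It holds if $X$ and $Y$ are the positive and negative parts of one random variable. It also holds if $X$ has a regularly varying tail and $Y\ge0$ is independent of $X$. Without weights the survival exponent is $\rho$ (Rogozin, 1971).

\begin{theorem}\label{T4}
Suppose that Assumption S holds and that $\bC$ is constant, satisfies \eqref{mono} and has $C_1<1$. There is a number $\theta$, depending only on $\alpha$, $\rho$ and $\bC$, such that for every $u\ge0$
\[\Pr(M_n\le u)=n^{-\theta+o(1)},\quad n\to\infty .\]
Moreover, $\rho_{\bC}=\lim_{n\to\infty}\Pr(Z_n>u)$ exists and does not depend on $u$, and
\[0<\rho_{\bC}<\theta<\rho .\]
\end{theorem}

\noindent\textbf{Remark 4:} The inequality $\theta>\rho_{\bC}$ shows that \eqref{SA} fails here by a power of $n$. The interaction between cycles thus costs a constant in Theorem~\ref{T3}, but changes the exponent in Theorem~\ref{T4}. The exponent is given by the variational formula \eqref{theta} below. We do not have a closed form for it.

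\section{Applications}\label{sec3}

Suppose that the $k$ largest claims to date are ceded, and that the reinsurer fails to pay a random fraction $C\in[0,1]$ of what it owes. This is the default model of Asimit \textit{et al.} (2014) with one recovery rate for the whole treaty. Thus $C_1=\cdots=C_k=C$, and \eqref{mono} holds for any law of $C$. Premiums are understood net of the cost of reinsurance.

In this case the supremum over subcollections can be evaluated. The sum of the $k$ largest of some non-negative numbers $x_i$ equals $\min_{r\ge0}\{kr+\sum_i(x_i-r)^+\}$; see Ogryczak and Tamir (2003). For $B=(x_i,y_i)_{i\le m}$ put
\[S^r(B)=\sum_{i\le m}\big(x_i-(1-C)(x_i-r)^+-y_i\big).\]
This is the net loss of the block under an excess-of-loss treaty with retention $r$ and the same default. We have $Z(I)=\max_{r\ge0}\{\sum_{B\in I}S^r(B)-(1-C)kr\}$. Exchanging the two suprema in Theorem~\ref{T2} gives
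\begin{equation}\label{LCR}
M_\infty\eqd\sup_{r\ge0}\Big\{\sum_{B\in\Pi_1}\big(S^r(B)\big)^+-(1-C)kr\Big\},
\end{equation}
and likewise for $M_{N_s}$ and $\Pi_s$. For $C=1$, this is the classical compound Poisson representation of the maximal aggregate loss.

If $\E X<\E Y<\infty$, then $\Lambda=\sum_mm^{-1}\Pr(S_m>0)$ is finite (Spitzer, 1956). Blocks with $S(B)\le0$ contribute nothing to \eqref{LCR}. The probability of ultimate ruin with capital $u\ge0$ is therefore
\[\Pr(M_\infty>u)=e^{-\Lambda}\sum_{N\ge1}\frac1{N!}\sum_{m_1,\ldots,m_N\ge1}
\frac{\Pr\big(\min_iS(B_i)>0,\ M(\{B_1,\ldots,B_N\})>u\big)}{m_1\cdots m_N},\]
where the $B_i$ are independent samples of sizes $m_i$, independent of $C$.

Now let $Y$ be exponential, independent of $X$ and with the same mean. This is the compound Poisson model without safety loading. Assume $\Pr(C<1)>0$.
\begin{enumerate}
\item[i)] For Log-Normal claims \eqref{L21} holds. Asymptotically, the treaty multiplies the survival probability by a constant.
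\item[ii)] If $\Pr(X>x)\sim x^{-2}(\log x)^{-b}$ with $1<b\le2$, the variance is finite but \eqref{L21} fails. The treaty improves survival by a factor that tends to infinity.
\item[iii)] For Pareto claims with index $\alpha\in(1,2)$ and constant $C<1$, the treaty lowers the survival exponent strictly below its classical value $1-1/\alpha$.
\end{enumerate}
The ECOMOR treaty has $\bC=(0,\ldots,0,k)$ with $k\ge2$. It violates \eqref{mono}, and by Theorem~\ref{T2} ii) the identity does not hold for it in general.

\section{Further Results and Proofs}\label{sec4}

We first prove five lemmas and then the theorems. The letter $K$ denotes finite positive constants that may change from line to line. We use two facts about a Poisson process $\Pi$ with intensity $\mu$ (Last and Penrose, 2017, Theorems 4.1 and 20.4). The \textit{Mecke formula} states that $\E\sum_{B\in\Pi}h(B,\Pi\setminus\{B\})=\int\E h(B,\Pi)\,\mu(dB)$ for $h\ge0$. The \textit{Harris inequality} states that two events preserved by deleting points are non-negatively correlated.

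The first lemma is standard in lattice optimisation; see Topkis (1978).

\begin{lem}\label{L1}
Let $\cL$ be a lattice of subsets of $V$, and let $f$ and $f'$ be supermodular.
\begin{enumerate}
\item[i)] The largest maximiser $A(f,\cL)$ exists.
\item[ii)] If $f'-f$ is non-decreasing, then $A(f,\cL)\subset A(f',\cL)$.
\item[iii)] Let $W\in\cL$, $\cL^-=\{A\in\cL:A\subset W\}$ and $\cL^+=\{A\in\cL:A\supset W\}$. Then $A(f,\cL)=W$ if and only if $A(f,\cL^-)=A(f,\cL^+)=W$.
\end{enumerate}
\end{lem}

\prooflem{L1} Let $f'-f$ be non-decreasing, and let $A$ and $A'$ maximise $f$ and $f'$ on $\cL$. Then
\[f'(A\cup A')-f'(A')\ge f(A\cup A')-f(A')\ge f(A)-f(A\cap A')\ge0,\]
so $A\cup A'$ maximises $f'$. Taking $f'=f$ gives i), and then ii) follows. In iii) necessity is clear. For sufficiency, take $A\in\cL$ with $A\not\subset W$. Then $f(A\cup W)<f(W)$ and $f(A\cap W)\le f(W)$. Hence $f(A)\le f(A\cup W)+f(A\cap W)-f(W)<f(W)$. \QED

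\begin{lem}\label{L2}
Under \eqref{mono}, $Z$ is supermodular as a function of the sub-blocks of any fixed block. For any two blocks $B$ and $B'$,
\begin{equation}\label{two}
Z(B)+Z(B')+(1-C_1)\min\{X_k(B),X_k(B')\}\le Z(\{B,B'\})\le Z(B)+S(B').
\end{equation}
In particular, deleting the blocks with $S(B)\le0$ from $\cA$ does not change $M(\cA)$.
\end{lem}

\prooflem{L2} Let $v(i)=\sum_{j\le\min(i,k)}(1-C_j)$, and let $\#_B(y)$ be the number of claims in $B$ that exceed $y$. Then
\[Z(B)=S(B)-\int_0^\infty v\big(\#_B(y)\big)\,dy .\]
By \eqref{mono}, $v$ is concave and non-decreasing, with $v(0)=0$. For sub-blocks $A$ and $A'$, the counts $\#_A$ and $\#_{A'}$ lie between $\#_{A\cap A'}$ and $\#_{A\cup A'}$, and the two pairs of counts have the same sum. Concavity of $v$ therefore gives supermodularity. Monotonicity of $v$ gives the upper bound in \eqref{two}, which implies the last assertion. Finally, $v(\#_B)+v(\#_{B'})-v(\#_B+\#_{B'})$ is non-negative, and it equals $v(k)\ge1-C_1$ when $y<\min\{X_k(B),X_k(B')\}$. This gives the lower bound. \QED

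Put $H_0=[0,1]$ and $\pi_0=1$. For $j\ge1$, put $H_j=(2^{j-1},2^j]$ and $\pi_j=\Pr(X>2^{j-1})$. A block has \textit{level} $j$ if its largest claim lies in $H_j$.

\begin{lem}\label{L3}
Let $\bC$ be constant and let $X-Y$ be non-degenerate. For every $j\ge0$ and every interval $J$ of length $|J|$,
\[\mu_1\big(B\text{ has level }j,\ Z(B)\in J\big)\le K(1+|J|)\sqrt{\pi_j},\]
where $K$ does not depend on $j$ or $J$. The same bound holds with $S$ in place of $Z$.
\end{lem}

\prooflem{L3} The statement for $S$ is the case of unit weights. We use the Kolmogorov--Rogozin inequality (Petrov, 1995, Chapter 2): a sum of $m$ iid non-degenerate variables falls in $J$ with probability at most $K(1+|J|)m^{-1/2}$. If $X$ is bounded, then $Z-S$ is bounded and only finitely many levels occur, so the claim follows at once.

Let $X$ be unbounded. Choose $x_0$ such that $p=\Pr(X\le x_0)\in(0,1)$ and $X-Y$ is non-degenerate given $X\le x_0$. In a sample of size $m$, condition on the set $R=\{i\le m:X_i>x_0\}$ and on the pairs indexed by $R$. On the event $E=\{k\le|R|\le m(1-p/2)\}$, this fixes the $k$ largest claims. Then $Z_m$ is a constant plus a sum of at least $mp/2$ iid non-degenerate variables. Since level $j$ has probability at most $\min(1,m\pi_j)$,
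\[\Pr(X_{1,m}\in H_j,\ Z_m\in J,\ E)\le K(1+|J|)\,m^{-1/2}\min(1,m\pi_j).\]
For the complement, binomial tail bounds applied to the claims other than $X_i$ give
\[\Pr(X_{1,m}\in H_j,\ E^c)\le\sum_{i\le m}\Pr(X_i\in H_j,\ E^c)\le Km\pi_je^{-m/K}\le Km^{-1/2}\pi_j .\]
Divide by $m$ and sum, using $\sum_mm^{-3/2}\min(1,m\pi_j)\le K\sqrt{\pi_j}$. \QED

The last two lemmas are set under the hypotheses of Theorem~\ref{T4}. Let $\Delta_1(t)\ge\Delta_2(t)\ge\cdots$ be the positive jumps of $\zeta$ on $[0,t]$. We regard
\[B_t=(\zeta_t,\Delta_1(t),\ldots,\Delta_k(t))\]
as the summary of a block of length $t$. The value $Z(I)$ is a continuous, positively homogeneous function of the summaries of the blocks in $I$. So $Z$ and $M$ are defined for these blocks too, and \eqref{two} remains valid.

Let $\Xi$ be the Poisson process of such blocks with intensity $t^{-1}dt\,\Pr(B_t\in\cdot,\ \zeta_t>0)$. Let $\Xi(a,b]$ be its part with lengths in $(a,b]$, which has $\rho\log(b/a)$ points on average. Put
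\[G(\lambda)=\Pr\big(M(\Xi(1,\lambda])\le0\big),\quad\lambda>1 .\]
For a collection $\cA$, let $T(\cA)=\sum_{B\in\cA}S(B)$. Let $M^*(\cA)$ be the supremum of $Z(I)$ over non-empty finite $I\subset\cA$, with $M^*(\emptyset)=-\infty$.

\begin{lem}\label{L4}
Given $\Delta_1(t),\ldots,\Delta_k(t)$, the law of $\zeta_t$ has support $\R$. For every fixed finite collection $I$ and every interval $J$,
\[\Pr\big(Z(I\cup\{B_t\})\in J\big)\le K|J|\,t^{-1/\alpha},\]
where $K$ does not depend on $I$, $J$ or $t$.
\end{lem}

\prooflem{L4} By scaling we may take $t=1$. Condition on the $k$ largest jumps, with $\Delta_k(1)=y$. Then $\zeta_1$ is infinitely divisible, and its L\'evy measure is that of $\zeta$ restricted to $(-\infty,y)$. If $\alpha\ge1$, the corresponding process has unbounded variation. If $\alpha<1$, then $\rho<1$ forces arbitrarily small jumps of both signs. In either case the support is $\R$ (Sato, 1999, Theorem 24.10).

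For $|z|\ge1/y$, the modulus of the conditional characteristic function is at most
\[\exp\Big(-K^{-1}\int_0^{1/|z|}(1-\cos zx)x^{-1-\alpha}\,dx\Big)\le e^{-|z|^\alpha/K}.\]
By Fourier inversion, the conditional density is bounded by $K(1+1/y)$. Under the conditioning, $Z(I\cup\{B_1\})$ equals $\zeta_1$ plus a constant. Finally, $\Delta_k(1)^{-\alpha}$ has a gamma law, so $\E[1/\Delta_k(1)]<\infty$. \QED

\begin{lem}\label{L5}
There is $\ve\in(0,1)$ such that for all $\lambda>1$
\[\Pr\big(M^*(\Xi(1,\lambda])<-\ve,\ T(\Xi(1,\lambda])<\lambda^{1/\alpha}/\ve\big)\ge G(\lambda)/2 .\]
\end{lem}

\prooflem{L5} Let $E$ be the event that $T(\Xi(1,\lambda])<\lambda^{1/\alpha}/\ve$ and that no non-empty $I\subset\Xi(1,\lambda]$ has $Z(I)\in[-\ve,0]$. Both $E$ and $\{M(\Xi(1,\lambda])\le0\}$ are preserved by deleting points. Their intersection is the event in the lemma. By the Harris inequality, it suffices to find $\ve$ such that $\Pr(E)\ge1/2$ for all $\lambda$.

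First, $T(\Xi(1,\lambda])\le T(\Xi(0,\lambda])\eqd\lambda^{1/\alpha}T(\Xi(0,1])$. The last sum is almost surely finite, because $\int_0^1\E\min(1,t^{1/\alpha}\zeta_1^+)\,dt/t<\infty$. For small $\ve$, the first requirement therefore fails with probability at most $1/4$.

Next, let $\nu(t)$ be the number of points of $\Xi(1,t]$. Then $\nu(t)/\log t\to\rho$ almost surely. Strictly stable laws satisfy $\alpha\rho\le1$ (Bertoin, 1996, Chapter VIII), so we can choose $\sigma$ with $\rho\log2<\sigma<1/\alpha$. For some $K_0$, the event
\[E_0=\{2^{\nu(t)}\le K_0t^\sigma\text{ for all }t\ge1\}\]
has probability at least $7/8$. Suppose that $E_0$ holds and that $Z(I)\in[-\ve,0]$ for a non-empty $I$. If the longest block of $I$ has length $t$, the rest of $I$ is one of at most $K_0t^\sigma$ collections of shorter blocks. By the Mecke formula and Lemma~\ref{L4}, this has probability at most
\[\int_1^\infty K_0t^\sigma\cdot K\ve t^{-1/\alpha}\,\frac{dt}{t}.\]
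This bound does not involve $\lambda$, and it is at most $1/8$ for small $\ve$. \QED

\prooftheo{T1} i) We use induction on $n=|V|$, for all $d$ simultaneously. As in the classical Wiener--Hopf argument, we split at the maximiser. For $n\le1$ the two families coincide.

Let $\cL$ stand for either $\cK$ or $\cU$, and let $W\subset V$ with $W\ne\emptyset,V$. In both cases
\[\Pr(W\in\cL)=\binom{n}{|W|}^{-1}.\]
Given $W\in\cL$, the families $\cL^-$ and $\{A\setminus W:A\in\cL^+\}$ are independent. They are of the same type as $\cL$, on the ground sets $W$ and $V\setminus W$.

By Lemma~\ref{L1} ii), the maximisers are nested. Fix $W_1\subset\cdots\subset W_d$, and suppose first that some $W=W_j$ differs from $\emptyset$ and $V$. By parts ii) and iii) of that lemma, $A(f_i,\cL)=W_i$ holds for all $i$ if and only if
\[W\in\cL,\qquad A(f_i,\cL^-)=W_i\ \text{ for }i\le j,\qquad A(f_i,\cL^+)=W_i\ \text{ for }i\ge j.\]
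The restrictions of $f_1,\ldots,f_j$ to subsets of $W$ satisfy the hypotheses of the theorem. So do the functions $f_i(W\cup\cdot)$, $i\ge j$, on subsets of $V\setminus W$. By conditional independence and the induction hypothesis, $(W_1,\ldots,W_d)$ has the same probability for $\cK$ and for $\cU$.

It remains to treat sequences all of whose terms are $\emptyset$ or $V$. The largest maximiser of $f_i$ can be $V$ only if $f_i(V)\ge f_i(\emptyset)$. It can be $\emptyset$ only if $f_i(V)<f_i(\emptyset)$. So at most one such sequence is possible, and it is the same for both families. All other probabilities agree and the totals are one, so its two probabilities agree as well.

ii) Supermodularity is equivalent to its special case in which $A\setminus A'$ and $A'\setminus A$ are singletons. So if $f$ is not supermodular, there are $W$ and distinct $a,b\notin W$ with
\[\delta=f(W\cup\{a\})+f(W\cup\{b\})-f(W)-f(W\cup\{a,b\})>0 .\]
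Define an additive $g$ by $g(\{v\})=f(W)-f(W\cup\{v\})+\delta/2$ for $v\in\{a,b\}$, by $g(\{v\})=K$ for $v\in W$, and by $g(\{v\})=-K$ otherwise. For large $K$, every maximiser of $f+g$ among all subsets of $V$ lies between $W$ and $W\cup\{a,b\}$. These two sets have equal values, while the values of $W\cup\{a\}$ and $W\cup\{b\}$ are larger by $\delta/2$. Hence the overall maximum is attained exactly at $W\cup\{a\}$ and $W\cup\{b\}$.

Each of these sets belongs to $\cK$ with the same probability as to $\cU$. They never both belong to $\cK$, but they both belong to $\cU$ with positive probability. So $\cK$ attains the overall maximum with strictly larger probability, and \eqref{comb} fails for $f+g$. \QED

\prooftheo{T2} i) Fix $n$, and let $f(A)=Z((X_i,Y_i)_{i\in A})$ for $A\subset\{1,\ldots,n\}$. Take $\cK$ and $\cU$ independent of the pairs and the weights. By exchangeability, $M_n\eqd\max_{\cK}f$. Given the pairs and the weights, Lemma~\ref{L2} and Theorem~\ref{T1} apply, so $M_n\eqd\max_{\cU}f$. The latter maximum is $M$ evaluated on the blocks indexed by the cycles.

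Now randomise $n$ as in Shepp and Lloyd (1966). By Cauchy's formula, a uniform permutation of $N_s$ points has $a_m$ cycles of length $m$, for all $m$, with probability
\[(1-s)s^{\sum_m ma_m}\prod_m\frac1{m^{a_m}a_m!}=\prod_me^{-s^m/m}\frac{(s^m/m)^{a_m}}{a_m!}.\]
Given the permutation, its cycles carry independent samples. The blocks therefore form a copy of $\Pi_s$ with total length $N_s$, which proves \eqref{spitzer}.

Attach independent uniform marks to the blocks of $\Pi_1$, and realise $\Pi_s$ as the blocks $B$ whose mark is below $s^{|B|}$. Then $M(\Pi_s)\uparrow M(\Pi_1)$ as $s\uparrow1$. Also $M_{N_s}\to M_\infty$ in distribution on $[0,\infty]$. This gives the second assertion. We keep this coupling in the remaining proofs.

ii) Suppose that $C_j>C_{j+1}$ for some $j\le k$. Choose $p\in(C_{j+1},C_j)$, and put $w_i=C_1+\cdots+C_i$. Consider $j+1$ claims equal to $1$. Two of them, $a$ and $b$, have premium $p$, and the others have premium $0$. Then $f(A)=w_{|A|}-p\,|A\cap\{a,b\}|$. The sequence $w_i$ is non-decreasing, and both $w_{j-1}$ and $w_{j+1}-2p$ are less than $w_j-p$. So the maximum of $f$ is $w_j-p$, attained exactly at $V\setminus\{a\}$ and $V\setminus\{b\}$. As in the preceding proof, $\cK$ and $\cU$ attain it with different probabilities.

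Take $X=1$ and $\Pr(Y=p)=q=1-\Pr(Y=0)$. On both sides of \eqref{spitzer}, condition the first coordinate to equal $j+1$. The probabilities that the second coordinate is at least $w_j-p$ are polynomials in $q$. In the basis $q^i(1-q)^{j+1-i}$, $0\le i\le j+1$, their coefficients at $i=2$ differ. So \eqref{spitzer} fails for some $q$. \QED

\prooftheo{T3} i) Put $p_n=\Pr(M_n\le u)$ and $a_m=\Pr(Z_m>u)$. Let $\Pi_s^\circ$ consist of the blocks of $\Pi_s$ with $S(B)>0$ and $Z(B)\le u$. By Lemma~\ref{L2}, $M(\Pi_s)\le u$ holds if and only if no block has $Z(B)>u$ and $M(\Pi_s^\circ)\le u$. These two events are independent, so Theorem~\ref{T2} gives
\begin{equation}\label{gf}
(1-s)\sum_{n\ge0}p_ns^n=\Pr\big(M(\Pi_s^\circ)\le u\big)\exp\Big(-\sum_{m\ge1}\frac{s^m}{m}a_m\Big).
\end{equation}
As $s\uparrow1$, the first factor decreases to $\kappa_0=\Pr(M(\Pi_1^\circ)\le u)$. The main step is to show that $\kappa_0>0$, even though $\Pi_1^\circ$ may be infinite.

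Put $e_j=2^j\sqrt{\pi_j}$. Then $e_0=1$, and $\sum_je_j^2<\infty$ because $\E X^2<\infty$. A block of $\Pi_1^\circ$ at level $j$ satisfies $0<S(B)\le u+k2^j$. By Lemma~\ref{L3},
\begin{equation}\label{count}
\E\,\#\{B\in\Pi_1^\circ\text{ of level }j\}\le Ke_j .
\end{equation}
Let $T_j(\cA)$ be the sum of $S(B)$ over the blocks of $\cA$ with level at most $j$. It follows that $\E T_j(\Pi_1^\circ)\le K\sum_{i\le j}2^ie_i$. Call a block $B\in\Pi_1^\circ$ of level $j$ \textit{critical} if
\[u-T_j(\Pi_1^\circ\setminus\{B\})<Z(B)\le u .\]
If a finite $I\subset\Pi_1^\circ$ has $Z(I)>u$, then any block of highest level in $I$ is critical, by the upper bound in \eqref{two}. By the Mecke formula and Lemma~\ref{L3}, the expected number of critical blocks of level $j$ is at most
\[K\big(1+\E T_j(\Pi_1^\circ)\big)\sqrt{\pi_j}\le K\sum_{i\le j}2^{i-j}e_ie_j .\]
Since $2e_ie_j\le e_i^2+e_j^2$, these bounds are summable over $j$. Choose $j_0$ so that their sum over $j>j_0$ is less than one. Then, with positive probability, the blocks of $\Pi_1^\circ$ with level above $j_0$ form a collection with $M\le u$. Independently of this, and with positive probability by \eqref{count}, $\Pi_1^\circ$ has no other blocks. Hence $\kappa_0>0$.

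Since $X_{1,m}/\sqrt m\to0$ in probability, the central limit theorem gives $a_m\to1/2$. So $h_n=\exp(-\sum_{m\le n}a_m/m)$ is regularly varying with index $-1/2$. Let $s\uparrow1$ and $n=\lfloor1/(1-s)\rfloor$. The numbers $(s^m-\mathbf 1\{m\le n\})/m$ tend to zero for each $m$, and their absolute sum stays bounded. Their sum tends to $-\gamma$, where $\gamma$ is Euler's constant. Therefore \eqref{gf} yields
\[\sum_{m\ge0}p_ms^m\sim\kappa_0e^{\gamma/2}\,nh_n .\]
As $p_n$ is monotone, Karamata's Tauberian theorem (Feller, 1971, XIII.5) gives \eqref{SA} with $\kappa=\kappa_0e^{\gamma/2}/\sqrt\pi$.

ii) First let $\bC$ be constant. The series $\sum_mm^{-1}(\Pr(S_m>0)-1/2)$ converges (Feller, 1971, XVIII.5). Also, $Z_m>u$ implies $S_m>0$. By \eqref{SA}, $\sqrt n\,p_n$ therefore converges in $(0,\infty]$, and the limit is finite if and only if
\[\Sigma=\sum_{m\ge1}\frac1m\Pr(S_m>0,\ Z_m\le u)<\infty .\]
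Now $\Sigma$ is the mean number of blocks of $\Pi_1^\circ$. By \eqref{count}, $\Sigma\le K\sum_je_j$, and this sum is finite under \eqref{L21}.

Suppose instead that \eqref{L21} fails and that $C_1<1$. Let $y_m=\inf\{y\ge0:\Pr(X>y)\le1/m\}$. Then $y_m\to\infty$, $y_m=O(\sqrt m)$ and $\Pr(X\ge y_m)\ge1/m$. By Chebyshev's inequality, for a suitable $K$,
\[\Pr\big(X_{1,m}\ge y_m,\ |S_m|\le K\sqrt m\big)\ge1/2 .\]
We apply the local limit theorem, in its lattice or non-lattice form (Stone, 1967), to the next $m$ steps. For large $m$, it shows that their sum falls in an interval $J$ with probability at least $|J|/(K\sqrt m)$, provided that $|J|$ exceeds a fixed constant and $J$ lies within $O(\sqrt m)$ of the origin. Hence, for large $m$,
\[\Pr\big(X_{1,m}\ge y_m,\ 0<S_{2m}\le(1-C_1)y_m\big)\ge\frac{y_m}{K\sqrt m}.\]
On this event $S_{2m}>0\ge Z_{2m}$. It follows that $\Sigma=\infty$, because
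\[\sum_m\frac{y_m}{m^{3/2}}=\int_0^\infty\sum_{m>1/\Pr(X>y)}m^{-3/2}\,dy\ge\frac1K\int_0^\infty\sqrt{\Pr(X>y)}\,dy=\infty .\]

For random weights, condition on $\bC$. The conditional survival probability is at most the survival probability for $\bC=\mathbf 0$. So dominated convergence applies when \eqref{L21} holds. When it fails, Fatou's lemma on $\{C_1<1\}$ shows that the limit is infinite. \QED

\prooftheo{T4} We cut the range of block lengths into windows on a logarithmic scale. This is in the spirit of the subadditivity arguments for persistence surveyed by Aurzada and Simon (2015). Define
\begin{equation}\label{theta}
\theta=\sup_{\lambda>1}\frac{-\log G(\lambda)}{\log\lambda}.
\end{equation}
The collection $\Xi(1,\lambda]$ is empty with probability $\lambda^{-\rho}$, so $0\le\theta\le\rho<1$. The parameters $\alpha$ and $\rho$ determine $\zeta$ up to a scale factor, which does not affect $G$. Hence $\theta$ depends only on $\alpha$, $\rho$ and $\bC$.

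\textit{Step 1: one window.} The sequence $b_n$ is regularly varying with index $1/\alpha$, and we write $b_t=b_{\lfloor t\rfloor}$ for real $t\ge1$. By \eqref{link}, $\max_{i\le n}|X_i-(X_i-Y_i)^+|/b_n\to0$ in probability. The functional limit theorem for $S_n$ in the $J_1$ topology then gives
\[(S_n,X_{1,n},\ldots,X_{k,n})/b_n\stackrel{d}{\to}B_1 .\]
Together with Lemma~\ref{L4}, this shows that $\rho_{\bC}=\Pr(Z(B_1)>0)$ and that $0<\rho_{\bC}<\rho$.

Let $\Pi^+(a,b]$ consist of the blocks of $\Pi_1$ with $S(B)>0$ and length in $(a,b]$. Fix $\lambda>1$, and divide the summaries of the blocks in $\Pi^+(t,\lambda t]$ by $b_t$. As $t\to\infty$, their finite intensity measure converges weakly to that of the summaries in $\Xi(1,\lambda]$. The Poisson processes therefore converge in distribution. So do $M$, $M^*$ and $T$, jointly, after division by $b_t$.

\textit{Step 2: upper bound.} Put $g(t)=\Pr(M(\Pi^+(0,t])\le u)$, which is non-increasing in $t$. Disjoint windows are independent, so
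\[g(\lambda^r)\le\prod_{j=0}^{r-1}\Pr\big(M(\Pi^+(\lambda^j,\lambda^{j+1}])\le u\big).\]
By Step 1, the upper limit of the factors is at most $G(\lambda)$. Optimising over $\lambda$ gives $\limsup_{t\to\infty}\log g(t)/\log t\le-\theta$.

\textit{Step 3: lower bound.} Take $\ve$ from Lemma~\ref{L5} and put $w=(4/\ve^2)^\alpha$. Note that $w$ does not depend on $\lambda$. Let $t_j=t_0(\lambda w)^j$ and $\beta_j=b_{t_j}$, with $t_0$ so large that
\[\beta_{j+1}\ge2\lambda^{1/\alpha}\ve^{-2}\beta_j\quad\text{for all }j\ge0 .\]
Put $\cA_j=\Pi^+(t_j,\lambda t_j]$. Consider the event that $\Pi^+(0,t_0]$ is empty and that, for every $j<r$,
\[M^*(\cA_j)<-\ve\beta_j,\qquad T(\cA_j)<\lambda^{1/\alpha}\beta_j/\ve,\qquad\Pi^+(\lambda t_j,t_{j+1}]=\emptyset .\]
On this event $T(\cA_i)\le\ve\beta_{i+1}/2$. Since $\beta_{i+1}\ge2\beta_i$, we get $\sum_{i<j}T(\cA_i)\le\ve\beta_j$. Let $I\subset\Pi^+(0,t_r]$ be non-empty, and let $\cA_j$ be the last window that it meets. By \eqref{two},
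\[Z(I)\le Z(I\cap\cA_j)+\sum_{i<j}T(\cA_i)<0 .\]
So the probability of the event is a lower bound for $g(t_r)$.

The windows and the gaps are independent. By Step 1 and Lemma~\ref{L5}, the probability of the conditions on $\cA_j$ has lower limit at least $G(\lambda)/2$. The probability that a gap is empty tends to $w^{-\rho}$. Every factor is positive, because an empty window meets the conditions. Hence
\begin{equation}\label{lower}
\liminf_{t\to\infty}\frac{\log g(t)}{\log t}\ge\frac{\log\big(G(\lambda)w^{-\rho}/2\big)}{\log(\lambda w)} .
\end{equation}
By \eqref{theta}, $G(\lambda)\ge\lambda^{-\theta}$. Letting $\lambda\to\infty$ and using Step 2, we obtain $g(t)=t^{-\theta+o(1)}$.

\textit{Step 4: fixed horizons.} Let $s=1-1/n$ and $p_m=\Pr(M_m\le u)$. Start from the blocks of $\Pi_s$ with length at most $n$. To obtain all blocks of $\Pi_1$ with length at most $n$, we add an independent Poisson process of mass $\sum_{m\le n}(1-s^m)/m\le1$. To obtain $\Pi_s$ instead, we add one of mass $\sum_{m>n}s^m/m\le1$. Either addition multiplies the probability of $\{M\le u\}$ by a factor in $[e^{-1},1]$. By Theorem~\ref{T2} and Lemma~\ref{L2},
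\begin{equation}\label{abel}
\sum_{m\ge0}p_m(1-1/n)^m=n^{1-\theta+o(1)} .
\end{equation}
The left-hand side is at least $(1-e^{-1})np_n$, so $p_n\le n^{-\theta+o(1)}$. For the reverse bound, fix $\delta>0$ and apply \eqref{abel} at $N=\lceil n^{1+\delta}\rceil$:
\[N^{1-\theta+o(1)}\le\sum_{m<n}p_m+Np_n\le n^{1-\theta+o(1)}+Np_n .\]
Since $\theta<1$, this gives $p_n\ge n^{-(1+\delta)\theta+o(1)}$. Now let $\delta\downarrow0$.

\textit{Step 5: strict inequalities.} The left-hand side of \eqref{lower} equals $-\theta$. Hence $G(\lambda)\le2w^\rho\lambda^{-\theta}$ for all $\lambda>1$. On the other hand, the configurations with at most one block give
\[G(\lambda)\ge\lambda^{-\rho}\big(1+(\rho-\rho_{\bC})\log\lambda\big).\]
Letting $\lambda\to\infty$ shows that $\theta<\rho$.

Finally, $\lambda^{-\rho_{\bC}}$ is the probability that no single block of $\Xi(1,\lambda]$ has $Z(B)>0$. Consider the blocks with $X_k(B)>1$ and $-(1-C_1)/2<Z(B)\le0$. They satisfy $S(B)>0$, and they have positive intensity by Lemma~\ref{L4}. So with positive probability $\Xi(1,\lambda]$ consists of exactly two of them. Their concatenation has $Z>0$, by the lower bound in \eqref{two}. Hence $G(\lambda)<\lambda^{-\rho_{\bC}}$, and \eqref{theta} gives $\theta>\rho_{\bC}$. \QED

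\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. \textit{Combin. Probab. Comput.} 20; arXiv:1011.3262.

Albrecher, H., Chen, B., Vatamidou, E. and Zwart, B. (2020). Finite-time ruin probabilities under large-claim reinsurance treaties for heavy-tailed claim sizes. \textit{J. Appl. Probab.} 57; arXiv:1905.05527.

Asimit, A.V., Hashorva, E. and Kortschak, D. (2014). Tail asymptotics of randomly weighted large risks. arXiv:1405.0593.

Aurzada, F. and Simon, T. (2015). Persistence probabilities and exponents. In \textit{L\'evy Matters V}. Springer.

Baxter, G. (1961). A combinatorial lemma for complex numbers. \textit{Ann. Math. Statist.} 32, 901--904.

Bertoin, J. (1996). \textit{L\'evy Processes}. Cambridge University Press.

Brunk, H.D. (1964). A generalization of Spitzer's combinatorial lemma. \textit{Z. Wahrsch. Verw. Gebiete} 2, 395--405.

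Buchmann, B., Ipsen, Y.F. and Maller, R.A. (2017). Functional laws for trimmed L\'evy processes. \textit{J. Appl. Probab.} 54; arXiv:1609.07206.

Denisov, D., Sakhanenko, A. and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. \textit{Ann. Probab.} 46, 3313--3350.

Dombry, C., Tillier, C. and Wintenberger, O. (2022). Hidden regular variation for point processes and the single/multiple large point heuristic. \textit{Ann. Appl. Probab.} 32; arXiv:2102.06620.

Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

Hashorva, E. and Li, J. (2014). Tail behaviour of weighted sums of order statistics of dependent risks. arXiv:1408.1296.

Ladoucette, S.A. and Teugels, J.L. (2006). Reinsurance of large claims. \textit{J. Comput. Appl. Math.} 186, 163--190.

Last, G. and Penrose, M. (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.

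Ogryczak, W. and Tamir, A. (2003). Minimizing the sum of the $k$ largest functions in linear time. \textit{Inform. Process. Lett.} 85, 117--122.

Petrov, V.V. (1995). \textit{Limit Theorems of Probability Theory}. Oxford University Press.

Rogozin, B.A. (1971). The distribution of the first ladder moment and height and fluctuation of a random walk. \textit{Theory Probab. Appl.} 16, 575--595.

Sato, K. (1999). \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Shepp, L.A. and Lloyd, S.P. (1966). Ordered cycle lengths in a random permutation. \textit{Trans. Amer. Math. Soc.} 121, 340--357.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \textit{Math. Scand.} 2, 195--223.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \textit{Trans. Amer. Math. Soc.} 82, 323--339.

Steele, J.M. (2002). The Bohnenblust--Spitzer algorithm and its applications. \textit{J. Comput. Appl. Math.} 142, 235--249.

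Stone, C. (1967). On local and ratio limit theorems. In \textit{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 2.

Topkis, D.M. (1978). Minimizing a submodular function on a lattice. \textit{Oper. Res.} 26, 305--321.

}

\end{document}
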